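# Exponential Convergence of Finite Elements with Switch Detection along Regular Solutions of Piecewise Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite Elements with Switch Detection (FESD) discretizes a Filippov system by a Runge–Kutta method with free step sizes. The convergence theorem of Nurkanović, Sperl, Albrecht and Diehl fixes the Runge–Kutta method, assumes that the discrete problem is solvable, and yields one accurate family of discrete solutions. We consider the $s$-stage Radau IIA method, analytic data, and a regular solution: its sliding modes are nondegenerate, and it has finitely many nondegenerate switches, each caused by one index. We prove that discrete solutions exist with error at most $C(\kappa h)^{2s-1}$, where neither the constants nor the admissible step size depend on $s$. Hence FESD converges exponentially on a fixed number of elements.

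Suppose also that the complementarity problems selecting the active set have unique solutions. If no sliding mode is left tangentially, then every discrete solution with small steps obeys the bound, and it is determined by the numbers of elements between its switches. With tangential exits and $s\ge2$, the worst discrete solution has an additional error $O(h^2/s^4)$. This term is sharp, and one more complementarity condition per grid point removes it. Finally, without any regularity assumption, we show that a consistent Runge–Kutta tableau always produces Filippov solutions in the limit if and only if its weights are nonnegative.

## 1 Introduction

This paper studies the accuracy that can be guaranteed for discretizations of the piecewise smooth equation

$$
\dot x=f_i(x)\quad\text{if } x\in R_i:=\{x\in\mathbb R^{n_x}\mid g_i(x)<g_j(x)\ \text{for all } j\ne i\},\qquad i\in\mathcal J, \tag{1}
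$$

where $\mathcal J$ is finite. Solutions may cross the boundaries of the regions, slide along them, and leave them tangentially.

The FESD method [10] applies an $s$-stage Runge–Kutta (RK) scheme on $N$ finite elements of unknown lengths. Complementarity conditions move the switches to the grid points. Its use in direct optimal control raises two questions that a classical order theorem does not answer. First, the number of elements is limited, so one would like to gain accuracy by increasing $s$. Second, an optimizer may select any solution of the discrete equations, so an error bound should hold for all of them.

**Related work.** Stewart [12] introduced the representation (1) and proved high-order convergence of an event-driven method. Baumrucker and Biegler [1] treated the step sizes as unknowns.

The closest result is Theorem 16 of Nurkanović, Sperl, Albrecht and Diehl [10]. It states that a solution which crosses discontinuities or enters sliding modes is a limit point of FESD approximations, with error $O(h^p)$ for a fixed RK method of order $p$. Solvability and regularity of the discrete problem are hypotheses. The theorem is carried over to Heaviside systems in [9]. The paper [10] closes with two questions: whether all limit points are Filippov solutions, and whether uniqueness of the Filippov solution implies uniqueness for FESD.

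For fixed $s$, the orders of Radau IIA methods on index 2 differential algebraic equations are classical [7, Sect. VII.4]. Hager et al. [5] give $hp$ estimates for Radau collocation in optimal control with smooth dynamics. Eide, Hager and Rao [3] use free mesh points at control discontinuities. We know of no earlier error bound for sliding modes that is uniform in $s$.

**Contributions.** The main result is Theorem 8. For Radau IIA methods, analytic data and a regular solution (Assumption 2), it strengthens [10, Theorem 16] in three ways.

1. *Exponential convergence.* Solvability is proved, and the error is at most $C(\kappa h)^{2s-1}$ uniformly in $s$. Accuracy $\epsilon$ is therefore reached with $O(\log(1/\epsilon))$ unknowns, compared with $O(\epsilon^{-1/p})$ at fixed order.
2. *All discrete solutions.* If the active set is predicted uniquely (Assumption 3) and there is no tangential exit, the bound holds for every FESD solution with small steps. Such a solution is unique once the numbers of elements between switches are fixed.
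3. *Tangential exits.* Under the same two assumptions and for $s\ge2$, exits add a term $Ch^2/s^4$ to the bound for all solutions. Example 1 shows that this term is sharp, and answers the second question of [10] in the negative. An additional complementarity condition restores the full rate and uniqueness.

Theorem 11 gives the same exponential rate for sensitivities of every order when the initial value lies inside a region. Theorem 12 answers the first question of [10].

Our hypotheses are not weaker than those of [10] in every respect. Uniformity in $s$ is proved for Radau IIA methods and analytic data; Corollary 10 extends the bound for all solutions to other fixed RK methods and finite smoothness. We also require strict complementarity along entire sliding arcs, and that only one index becomes active at a time. Example 3 shows that the last restriction cannot simply be dropped.

**Organization of the paper.** Section 2 describes the dynamics and Section 3 the discretization. Section 4 contains the convergence theory and the examples, and Section 5 a summary. An auxiliary polynomial estimate is proved in the appendix.

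**Notation.** The unit simplex in $\mathbb R^{\mathcal J}$ is $\Delta$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $L^2$ and maximum norms on $[0,1]$. The space $\mathcal P$ consists of the polynomials of degree at most $s-1$, possibly complex and vector valued. Generic positive constants $c,C$ may depend on the system and the exact solution. They never depend on $s$ or on the grid.

## 2 Piecewise smooth differential equations

### 2.1 Stewart's reformulation

Throughout, $f_i$ and $g_i$ are continuous and $\|f_i(x)\|\le L(1+\|x\|)$. Constant controls can be included among the states. Let $F(x)$ be the matrix with columns $f_i(x)$, and put

$$
\lambda_i(x)=g_i(x)-\min_j g_j(x),\qquad \mathcal I(x)=\{i\mid\lambda_i(x)=0\}.
$$

As in [10, 12], a *Filippov solution* is an absolutely continuous function that satisfies, almost everywhere,

$$
\dot x=F(x)\theta,\qquad \theta\in\Delta,\qquad \theta^\top\lambda(x)=0. \tag{2}
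$$

Equivalently, $\dot x\in\mathcal F(x):=\operatorname{conv}\{f_i(x)\mid i\in\mathcal I(x)\}$.

### 2.2 Fixed active set

Let $\emptyset\ne A\subseteq\mathcal J$ and choose $a\in A$. Where the data are differentiable, define

$$
\ell_i=g_i-g_a,\qquad \psi=(\ell_i)_{i\in A\setminus\{a\}},\qquad G=\mathrm D\psi,\qquad B=[\,f_i-f_a\,]_{i\in A\setminus\{a\}}.
$$

While $\mathcal I(x)=A$, system (2) reads $\dot x=f_a(x)+B(x)z$, $\psi(x)=0$, with $z=\theta_{A\setminus\{a\}}$.

We call $A$ *regular* at $x$ if $G(x)B(x)$ is invertible. A singleton is always regular. For a regular set there is exactly one vector $\theta^A(x)$, supported in $A$ and with sum one, such that $f^A=F\theta^A$ satisfies $Gf^A=0$. Explicitly,

$$
f^A=(I-\Gamma G)f_a,\qquad \Gamma=B(GB)^{-1},
$$

with $\Gamma G=0$ for a singleton. The rate of change of $\ell_i$ along this field is $w_i^A=\nabla\ell_i^\top f^A$.

### 2.3 Predicting the active set

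Let $S\subseteq\mathcal I(y)$. The linear complementarity problem $\mathrm{LCP}(S,y)$ of [12] asks for $\theta\in\Delta$, supported in $S$, such that

$$
\theta_i>0\quad\Longrightarrow\quad \nabla g_i(y)^\top F(y)\theta=\min_{j\in S}\nabla g_j(y)^\top F(y)\theta. \tag{3}
$$

## 3 Finite Elements with Switch Detection

### 3.1 Radau IIA collocation

Let $0<c_1<\dots<c_s=1$ be the Radau nodes, let $b_m>0$ be their weights, and put $c_0=0$. The quadrature rule is exact up to degree $2s-2$. Exactness and expansion in Legendre polynomials give

$$
\|p\|_2^2=\sum_{m=1}^s b_m\|p(c_m)\|^2,\qquad \|p\|_\infty\le s\|p\|_2,\qquad p\in\mathcal P. \tag{4}
$$

We use two projections onto $\mathcal P$, defined by

$$
(\Pi\varphi)(c_m)=\varphi(c_m),\qquad \int_0^{c_m}Q\varphi=\int_0^{c_m}\varphi,\qquad m=1,\dots,s.
$$

**Lemma 1.** *We have $\|Q\varphi\|_2\le C\|\varphi\|_2$ and $cs^{-2}\le c_1\le Cs^{-2}$. For $s\ge2$, also $c_1\le1/3$ and $1-c_{s-1}\ge cs^{-2}$.*

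The first bound is the $H^1$ stability of interpolation at $c_0,\dots,c_s$. Estimates of this type appear in [5]. A short proof is included in the appendix.

### 3.2 The FESD discretization

We state the method of [10] with its multipliers $\lambda,\mu$ eliminated. The unknown steps $h_0,\dots,h_{N-1}>0$ have sum $T$. They define grid times $t_n$, and $h=\max_n h_n$. The initial value $x_0$ is given. Element $n$ has unknowns $v_n\in\mathcal P$ and $\theta_{n,m}\in\Delta$, and we put

$$
u_n(\sigma)=x_n+h_n\int_0^\sigma v_n,\qquad X_{n,m}=u_n(c_m),\qquad x_{n+1}=u_n(1).
$$

The collocation and cross complementarity conditions are

$$
v_n(c_m)=F(X_{n,m})\theta_{n,m},\qquad \theta_{n,m}^\top\lambda(X_{n,m'})=0,\qquad 1\le m\le s,\quad 0\le m'\le s. \tag{5}
$$

With $\Theta_n=\sum_{m=1}^s\theta_{n,m}$ and $\Lambda_n=\sum_{m=0}^s\lambda(X_{n,m})$, the step equilibration conditions are

$$
(h_n-h_{n-1})\prod_{i\in\mathcal J}\big(\Lambda_{n-1,i}\Lambda_{n,i}+\Theta_{n-1,i}\Theta_{n,i}\big)=0,\qquad 1\le n<N. \tag{6}
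$$

A *FESD solution* is a solution of (5)–(6). The *support* of element $n$ is $S_n=\{i\mid\Theta_{n,i}>0\}$. Cross complementarity says exactly that $S_n\subseteq\mathcal I(X_{n,m})$ for $m=0,\dots,s$. If $S_{n-1}\ne S_n$, an index in their symmetric difference makes the product in (6) vanish.

By (4), $\|v_n\|_2\le L(1+\|x_n\|+h_n\|v_n\|_2)$. Hence every element with $h_nL\le1/2$ satisfies

$$
\|v_n\|_2\le2L(1+\|x_n\|),\qquad \|u_n-x_n\|_\infty\le h_n\|v_n\|_2. \tag{7}
$$

Other RK methods occur only in Corollary 10 and Theorem 12. There the stages and $x_{n+1}$ are given by the usual RK formulas, and cross complementarity also includes $\lambda(x_{n+1})$.

### 3.3 Exit complementarity

For tangential exits we consider the additional condition

$$
\big(\theta_{n-1,s}^\top\Lambda_n\big)\prod_{i\in\mathcal J}\big(\lambda_i(x_n)+\Theta_{n-1,i}\big)=0,\qquad 1\le n<N. \tag{8}
$$

The product is positive exactly when $\mathcal I(x_n)=S_{n-1}$, that is, when no new index has become active. In that case an index may become inactive only if its multiplier has reached zero.

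The first factor is taken from FESD for projected dynamical systems [11]. The product is needed here to permit crossings, where the multipliers jump.

## 4 Convergence theory

We first analyze one element uniformly in $s$. We then determine which supports can occur, and prove the main theorem by induction over the switches, as in [10, 12].

### 4.1 Main assumptions

A superscript $k$ refers to the objects of Section 2.2 for $A=A_k$. The flow of $f^k$ is $\phi^k_t$.

**Assumption 2 (Regular solution).** The function $x(\cdot)$ solves (2) on $[0,T]$, and all $f_i,g_i$ are real analytic near $x([0,T])$. There are times $0=T_0<\dots<T_{K+1}=T$ and sets $A_0,\dots,A_K$ with the following properties.

(a) We have $\mathcal I(x(t))=A_k$ on $(T_k,T_{k+1})$ and $\mathcal I(x(T))=A_K$. The set $A_k$ is regular on the arc $\mathcal K_k=x([T_k,T_{k+1}])$.

(b) For $k<K$ there is an index $j=j_k$ such that one of the following holds at the point $x(T_{k+1})$.

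- *Hit:* $\mathcal I=A_k\cup\{j\}$, $j\notin A_k$, and $w_j^k<0$.
- *Exit:* $\mathcal I=A_k\ni j$, $A_{k+1}=A_k\setminus\{j\}$, $\theta_j^k=0$, $(\nabla\theta_j^k)^\top f^k<0$, and $(\nabla w_j^{k+1})^\top f^{k+1}>0$.

(c) We have $\theta_i^k(x(t))>0$ for $i\in A_k$ and $t\in[T_k,T_{k+1}]$, except for $(i,t)=(j_k,T_{k+1})$ at an exit. If $k=0$ or $T_k$ is a hit, then $w_i^k(x(T_k))>0$ for $i\in\mathcal I(x(T_k))\setminus A_k$.

Hits include crossings, entries into sliding modes, and transitions between sliding surfaces. The codimension is arbitrary.

**Assumption 3 (Unique prediction).** For each $k=0,\dots,K$, the problems $\mathrm{LCP}(\mathcal I(x(T_k)),x(T_k))$ and $\mathrm{LCP}(A_k,x(t))$, $t\in[T_k,T_{k+1}]$, have unique solutions.

By Assumption 2, these solutions are the corresponding values of $\theta^k$. For two regions, Assumption 3 holds at transversal crossings and on attracting sliding modes. It is not needed for existence.

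Let $x^k(t)=\phi^k_{t-T_k}(x(T_k))$ be the analytic continuation of the $k$-th arc. For $k<K$, the *event function* is $\chi_k=\ell_{j_k}^k$ at a hit and $\chi_k=\theta_{j_k}^k$ at an exit. In both cases $\chi_k(x^k(t))$ vanishes at $T_{k+1}$ with negative derivative.

At an exit, take $a,B,G,\Gamma$ from the set $A_{k+1}$. Since $Gf^k=0$ and $(I-\Gamma G)B=0$,

$$
f^k=f^{k+1}+\theta_j^k\,(I-\Gamma G)(f_j-f_a).
$$

Moreover, $\nabla(g_j-g_a)^\top f^k=0$. On a complex neighborhood of the exit point, therefore,

$$
\|f^k-f^{k+1}\|+|w_j^{k+1}|\le C|\theta_j^k|. \tag{9}
$$

In particular, $x^k$ and $x^{k+1}$ are tangent at $T_{k+1}$, and $w_j^{k+1}(x^k(t))$ vanishes there with positive derivative.

### 4.2 A single finite element

Fix $A=A_k$. For a starting point $y$ and a step $\tau$, both possibly complex, consider the equations

$$
u(\sigma)=y+\tau\int_0^\sigma v,\qquad v=\Pi[f_a(u)+B(u)z],\qquad Q[G(u)v]=0 \tag{10}
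$$

for $v,z\in\mathcal P$. For $\tau\ne0$, the last equation means $\psi(u(c_m))=\psi(y)$ for all $m$. Let $\theta(\sigma)$ be the vector with sum one, supported in $A$, whose components in $A\setminus\{a\}$ are $z(\sigma)$.

Every FESD element with support $A$ solves (10). Conversely, a real solution with $\tau>0$ and $A\subseteq\mathcal I(y)$ satisfies (5) if $\theta(c_m)\ge0$ and $\ell_i(u(c_m))\ge0$ for all $i$ and $m\ge1$.

**Lemma 4.** *Under Assumption 2 there are $r,h_*,\rho>0$, independent of $s$, with the following property. If $\operatorname{dist}(y,\mathcal K_k)<r$ and $|\tau|\le h_*$, then (10) has exactly one solution with $\|(v,z)\|_2\le\rho$. It is holomorphic in $(y,\tau)$ and real for real data. Every FESD element with support $A_k$, $x_n=y$ and $h_n=\tau$ equals this solution. Moreover,*

$$
\begin{aligned}
\|u(1)-\phi^k_\tau(y)\|&\le C|\tau|\,(|\tau|/h_*)^{2s-1},\\
\|v(\sigma)-f^k(\phi^k_{\sigma\tau}y)\|+\|\theta(\sigma)-\theta^k(\phi^k_{\sigma\tau}y)\|&\le C(|\tau|/h_*)^{s},\qquad 0\le\sigma\le1.
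\end{aligned} \tag{11}
$$

We call this solution a *step in mode $k$*. The orders in (11) are classical for fixed $s$, and Part 2 below adapts the usual defect argument [7]. Complex step sizes are familiar from backward error analysis [6, Sect. IX.7]. The point here is that the disc of holomorphy does not shrink as $s$ grows.

*Proof. Part 1: uniform solvability.* Choose $r$ such that the data and $(GB)^{-1}$ are holomorphic on the complex $3r$-neighborhood of $\mathcal K_k$. The linear map

$$
\mathcal L_y(v,z)=(v-B(y)z,\ G(y)v)
$$

acts pointwise and has a uniformly bounded inverse. Since $\Pi$ and $Q$ fix $\mathcal P$, system (10) is equivalent to

$$
(v,z)=\mathcal L_y^{-1}\big[(f_a(y),0)+R(v,z)\big],
$$

where

$$
R(v,z)=\Big(\Pi\big[f_a(u)-f_a(y)+(B(u)-B(y))z\big],\ -Q\big[(G(u)-G(y))v\big]\Big).
$$

Choose $\rho$ larger than $2\|\mathcal L_y^{-1}(f_a(y),0)\|$ and $1+2L(1+\|y\|)$ for all admissible $y$. For two pairs in the $L^2$ ball of radius $\rho$,

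$$
\|u-y\|_\infty\le|\tau|\rho,\qquad \|u-\tilde u\|_\infty\le|\tau|\,\|v-\tilde v\|_2.
$$

By (4) and Lemma 1, for continuous $\varphi$ and $p\in\mathcal P$,

$$
\|\Pi[\varphi p]\|_2+\|Q[\varphi p]\|_2\le C\|\varphi\|_\infty\|p\|_2 .
$$

Hence the norm and the Lipschitz constant of $R$ on the ball are at most $C|\tau|$ when $|\tau|\rho\le r$.

We can thus choose $h_*$, independently of $s$, such that the fixed point map is a contraction of the ball with constant $1/2$ for $|\tau|\le2h_*$. We also require that $2h_*L\le1$, and that $\phi^k_{\sigma\tau}(y)$ stays within $r$ of $y$ for these $\tau$. The iterates starting from zero are holomorphic, are real for real data, and converge uniformly. By (7) and (4), every FESD element under consideration lies in the ball. This proves all assertions except (11).

*Part 2: orders of vanishing.* Fix $s$ and $y$. In this part only, the $O(\cdot)$ terms may depend on $s$.

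Take the exact velocity and multiplier along $\phi^k_{\sigma\tau}(y)$, and truncate their Taylor series after $(\sigma\tau)^{s-1}$. The resulting pair belongs to $\mathcal P$, lies in the ball for small $\tau$, and satisfies (10) up to $O(\tau^s)$. By the contraction property it is within $O(\tau^s)$ of $(v,z)$. The differences in the second line of (11) are therefore $O(\tau^s)$.

Call an analytic function of $(\sigma,\tau)$ *graded* if, for every $l$, its Taylor coefficient of $\tau^l$ is a polynomial in $\sigma$ of degree at most $l$. The pair $(v,z)$ is graded: this was just shown for $l<s$, and it is trivial for $l\ge s$. Hence $u$ is graded. Sums, products and holomorphic functions of graded functions are graded. The Radau rule integrates a graded function with error $O(\tau^{2s-1})$.

Put

$$
d=v-f_a(u)-B(u)z,\qquad q(\sigma)=\int_0^\sigma G(u)v,\qquad Y(\sigma)=\mathrm D\phi^k_{(1-\sigma)\tau}(u(\sigma)).
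$$

Both $d$ and $q$ vanish at $c_1,\dots,c_s$, and $q(0)=0$. Eliminating $z$ gives

$$
v-f^k(u)=(I-\Gamma G)d+\Gamma q',
$$

with $\Gamma,G$ evaluated at $u$. Differentiate $\phi^k_{(1-\sigma)\tau}(u(\sigma))$ in $\sigma$, integrate over $[0,1]$, and integrate the last term by parts:

$$
u(1)-\phi^k_\tau(y)=\tau\int_0^1\big[Y(I-\Gamma G)d-(Y\Gamma)'q\big]\,d\sigma .
$$

The coefficients of $\tau^l$ in $(Y\Gamma)'$ and $q$ have degrees at most $l-1$ and $l+1$, respectively. Thus the integrand is graded. It vanishes at all nodes, so $u(1)-\phi^k_\tau(y)=O(\tau^{2s})$.

*Part 3: uniform constants.* The function $(u(1)-\phi^k_\tau(y))/\tau$ is holomorphic for $|\tau|<2h_*$. It is bounded there independently of $s$, because $\|u(1)-y\|\le\rho|\tau|$. It has a zero of order at least $2s-1$ at the origin. The Schwarz lemma gives the first line of (11).

By (4), the differences in the second line are bounded by $Cs$ on the same disc. The Schwarz lemma bounds them by $Cs\,(|\tau|/(2h_*))^s\le C(|\tau|/h_*)^s$. ∎

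We use the same $r,h_*$ for all $k$. Since $s^22^{-s}$ is bounded,

$$
(\tau/h_*)^s\le C\tau^2/s^2\qquad\text{for } s\ge2,\quad 0<\tau\le h_*/2. \tag{12}
$$

### 4.3 Active-set changes in the discrete problem

The next lemma excludes unwanted supports without assuming that they are regular.

**Lemma 5.** *Let $g$ be continuously differentiable near $y$, and let $\mathrm{LCP}(S,y)$ have the unique solution $\theta^*$. Let $S^*\subseteq S$ be the set on which the minimum in (3) is attained for $\theta^*$. There is $\delta_y>0$, independent of $s$, such that every FESD element with $\mathcal I(x_n)=S$, $\|x_n-y\|<\delta_y$ and $h_n<\delta_y$ satisfies*

$$
\operatorname{supp}\theta^*\subseteq S_n\subseteq S^*.
$$

*Proof.* Otherwise there is a sequence of violating elements, with arbitrary stage numbers, such that $x_n\to y$ and $h_n\to0$. Pass to a subsequence with a common support $S'$ and with $\sum_m b_m\theta_{n,m}\to\bar\theta\in\Delta$. Then $\operatorname{supp}\bar\theta\subseteq S'\subseteq S$.

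By (7), all stages tend to $y$ uniformly. Hence

$$
\frac{g_i(x_{n+1})-g_i(x_n)}{h_n}\longrightarrow\nabla g_i(y)^\top F(y)\bar\theta .
$$

The values $g_i(x_n)$ agree for $i\in S$, and $g_i(x_{n+1})$ is minimal for $i\in S'$. So these quotients, and their limits, attain their minimum over $S$ at every index of $S'$. Thus $\bar\theta$ solves the LCP. It follows that $\bar\theta=\theta^*$ and $\operatorname{supp}\theta^*\subseteq S'\subseteq S^*$, a contradiction. ∎

**Lemma 6.** *Let $T_{k+1}$ be an exit and let $s\ge2$. Put $\ell=\ell^{k+1}_{j_k}$, $w=w^{k+1}_{j_k}$ and $\alpha=(\nabla w^\top f^{k+1})(x(T_{k+1}))>0$. Consider consecutive real steps in mode $k+1$ whose positive lengths are sufficiently small and whose starting points lie in a sufficiently small neighborhood of $x(T_{k+1})$, both independently of $s$. Let the first step have length $\tau$ and start at $y$ with $\ell(y)=0$.*

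*(a) If $w(y)\ge-\frac13\alpha c_1\tau$, then $\ell\ge0$ at all stages of all these steps.*

*(b) If $\ell\ge0$ at the first stage of the first step, then $w(y)\ge-\frac23\alpha c_1\tau$, and $\ell>0$ at the end of every step.*

*Proof.* Consider any one step, with starting point $y'$ and length $\tau'$. Integration of (11), together with (12) and Lemma 1, gives

$$
\|u(c_m)-\phi^{k+1}_{c_m\tau'}(y')\|\le Cc_m\tau'^3/s^2\le C\tau'(c_m\tau')^2 .
$$

Along the exact flow, $\dot\ell=w$ and $\dot w$ is close to $\alpha$. Taylor's formula therefore yields

$$
\ell(u(c_m))=\ell(y')+c_m\tau'\big(w(y')+\gamma_mc_m\tau'\big),\qquad w(u(1))\ge w(y')+\tfrac12\alpha\tau', \tag{13}
$$

with $\gamma_m\in[\alpha/3,\,2\alpha/3]$.

In case (b), the choice $m=1$ gives $w(y)\ge-\frac23\alpha c_1\tau\ge-\frac29\alpha\tau$. By (13), both $\ell$ and $w$ are then positive at the end of the first step. By induction, $\ell>0$ at all later stages.

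In case (a), formula (13) and $c_m\ge c_1$ give $\ell\ge0$ at all stages of the first step. The preceding argument covers the later steps. ∎

Now fix $\delta>0$ with $4\delta<\min_k(T_{k+1}-T_k)$, small enough for the following statements to hold.

- For complex $t$ within $3\delta$ of $[T_k,T_{k+1}]$, the point $x^k(t)$ is defined and lies within $r/2$ of $\mathcal K_k$.
- For real $t$ within $2\delta$ of an end of this interval, the strict inequalities that hold at this end by Section 4.1 persist along $x^k$. Also, $x^k(t)$ lies in the neighborhoods given there by Lemmas 5 and 6, whenever these apply.
- For $k<K$ and complex $t$ with $|t-T_{k+1}|\le2\delta$,

$$
|\chi_k(x^k(t))|\ge c\,|t-T_{k+1}|. \tag{14}
$$

A *$k$-chain* is a sequence of consecutive steps in mode $k$ that starts at a time $\hat T_k$ in a point $y_k$ and ends at a time within $2\delta$ of $[T_k,T_{k+1}]$. Its steps are either all positive, or all equal and possibly complex. We require

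$$
|\hat T_k-T_k|+\|y_k-x(T_k)\|+\tau\le\delta_1,
$$

where $\tau$ is the largest modulus of a step, and $\delta_1\ll\delta$ is a sufficiently small constant independent of $s$.

Let $\hat x,\hat\theta$ be the piecewise polynomials of the chain. At a grid time, $\hat\theta$ takes its value from the step ending there. Put $\xi(t)=\phi^k_{t-\hat T_k}(y_k)$. The flow over a step has Lipschitz constant $1+C|h_n|$. Hence (11) and the discrete Gronwall inequality give

$$
\begin{aligned}
\|x_n-\xi(t_n)\|&\le C(\tau/h_*)^{2s-1},\\
\|\hat x-\xi\|+\|\dot{\hat x}-\dot\xi\|+\|\hat\theta-\theta^k(\xi)\|&\le C(\tau/h_*)^s
\end{aligned} \tag{15}
$$

along the chain. By induction over the steps, these bounds also keep the chain in the domain of Lemma 4.

For $k<K$, the discrete event function is $\hat\chi(t)=\ell^k_{j_k}(\hat x(t))$ at a hit and $\hat\chi(t)=\hat\theta_{j_k}(t)$ at an exit.

**Lemma 7.** *Consider a real $k$-chain with positive steps and $\mathcal I(y_k)=\mathcal I(x(T_k))$.*

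*(a) For $t>\hat T_k$, we have $\hat\theta_i(t)>0$ if $i\in A_k$, and $\ell_i^k(\hat x(t))>0$ if $i\notin A_k$. There are two possible exceptions: $i=j_k$ for $t\ge T_{k+1}-\delta$ if $k<K$, and $i=j_{k-1}$ for $t\le T_k+\delta$ if $T_k$ is an exit.*

*(b) If $k<K$, then $\hat\chi(t)<0$ for $t\ge T_{k+1}+\delta$. At a hit, $\hat\chi$ is strictly decreasing for $t\ge T_{k+1}-\delta$.*

*(c) Suppose that $T_{k+1}$ is an exit, $s\ge2$, the steps are equal, and $\hat\chi$ vanishes at the end of the chain. Then $\hat\chi>0$ at all earlier stages.*

*Proof.* By (15), the functions $\hat x,\dot{\hat x},\hat\theta$ differ from $x^k,\dot x^k,\theta^k(x^k)$ by at most $C\delta_1$.

Apart from the stated exceptions, the exact counterparts of the quantities in (a) have a positive lower bound, with one remaining case. That case is $i\in\mathcal I(x(T_k))\setminus A_k$ and $t\le T_k+\delta$, where $k=0$ or $T_k$ is a hit. There $\ell_i^k(\hat x(t))$ starts at zero, is continuous, and has derivative $w_i^k(x^k(t))+O(\delta_1)>0$. This proves (a). The same comparison proves (b).

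In (c), estimates (12) and (15) give $\hat\chi(t)=\chi_k(\xi(t))+O(\tau^2/s^2)$. For $t\ge T_{k+1}-\delta$, the derivative of $\chi_k(\xi(t))$ is at most $-c$. By Lemma 1, every earlier stage precedes the end of the chain by at least $c\tau/s^2$. At such a stage in this time window, $\hat\chi\ge(c\tau-C\tau^2)/s^2>0$. The remaining stages are covered by (a). ∎

### 4.4 Convergence and order of FESD

A FESD solution has the *allocation* $(N_0,\dots,N_K)$ if its first $N_0$ elements have support $A_0$, its next $N_1$ elements have support $A_1$, and so on, with $N=\sum_kN_k$. Let $\hat T_k$ be the time at which support $A_k$ begins. The error of such a solution is

$$
\mathrm{Err}=\max_n\|x_n-x(t_n)\|+\max_{T_k\text{ hit}}|\hat T_k-T_k|+\max_{T_k\text{ exit}}|\hat T_k-T_k|^2,
$$

where an empty maximum is zero.

**Theorem 8.** *Let Assumption 2 hold and let $x_0=x(0)$. There are constants $C,\kappa,\bar h,N_*$ with $\kappa\bar h\le1/2$ such that the following holds for FESD with the $s$-stage Radau IIA method. Here $s\ge1$ is arbitrary if $x(\cdot)$ has no exit, and $s\ge2$ is arbitrary otherwise.*

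*(i) Let $N_0,\dots,N_K\ge N_*$, with $N_{k+1}\le N_k^{3/2}$ whenever $T_{k+1}$ is an exit. There is a FESD solution with this allocation and with $h\le\bar h$. It satisfies (8) and*

$$
\mathrm{Err}\le C(\kappa h)^{2s-1}. \tag{16}
$$

*(ii) Let Assumption 3 also hold. Then every FESD solution with $h\le\bar h$ has an allocation and satisfies*

$$
\mathrm{Err}\le C\Big((\kappa h)^{2s-1}+\frac{h^2}{s^4}\Big). \tag{17}
$$

*(iii) In the setting of (ii), suppose that $x(\cdot)$ has no exit, or that the FESD solution satisfies (8). Then (16) holds. Two such solutions with the same allocation coincide.*

*Proof.* Put $\kappa=4/h_*$, $\varepsilon=(h/h_*)^{2s-1}$ and $\varepsilon_1=(h/h_*)^s$. For $h\le h_*$ we have $\varepsilon_1^2\le\varepsilon\le\varepsilon_1\le h/h_*$. For consecutive chains write

$$
E_k=\|y_k-x^k(\hat T_k)\|,\qquad d_k=\hat T_k-T_k,\qquad E_0=d_0=0.
$$

*Step 1: propagation of the error through a switch.* Let a $k$-chain with steps of modulus at most $h$ end at $(\hat T_{k+1},y_{k+1})$, where $|d_{k+1}|\le\delta$. By (15), its grid values are within $C(E_k+\varepsilon)$ of $x^k(t_n)$.

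At a hit, $\hat\chi(\hat T_{k+1})=\chi_k(y_{k+1})$. If this value is zero, then (14) and $x^k(T_{k+1})=x^{k+1}(T_{k+1})$ give

$$
|d_{k+1}|+E_{k+1}\le C(E_k+\varepsilon). \tag{18}
$$

At an exit the two arcs are tangent, so

$$
E_{k+1}\le C(E_k+\varepsilon+|d_{k+1}|^2). \tag{19}
$$

If in addition $\hat\chi(\hat T_{k+1})=0$, then (14) and the second line of (15) give

$$
|d_{k+1}|\le C(E_k+\varepsilon_1). \tag{20}
$$

Thus, if $\hat\chi$ vanishes at the end of every chain with $k<K$, induction gives $E_k\le C\varepsilon$ and the bounds on the switching times in (16).

A grid time between $\hat T_k$ and $T_k$ is compared with the continuation of a neighboring arc. The two arcs differ there by at most $C|d_k|$ at a hit, and by at most $C|d_k|^2$ at an exit. Hence $\mathrm{Err}\le C\varepsilon$.

*Step 2: construction of a solution.* Start with $(\hat T_0,y_0)=(0,x_0)$. Suppose that $(\hat T_k,y_k)$ is given and $k<K$. For complex $t$ with $|t-T_{k+1}|<2\delta$, form the $k$-chain with $N_k$ equal steps $(t-\hat T_k)/N_k$. Let $H_k(t)$ be the value of $\hat\chi$ at its end. By Lemma 4 and (15), this function is holomorphic and

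$$
|H_k(t)-\chi_k(x^k(t))|\le C(E_k+1/N_k).
$$

For large $N_*$, Rouché's theorem and (14) show that $H_k$ has exactly one zero in $|t-T_{k+1}|\le\delta$, and that this zero is simple. It is real, since $H_k$ is real on the real axis. We take it as $\hat T_{k+1}$, and take the end point of the chain as $y_{k+1}$. By Step 1, the next chain meets the requirement involving $\delta_1$. The last chain has $N_K$ equal steps and ends at $T$.

We verify (5) by induction over $k$, together with the identity $\mathcal I(y_k)=\mathcal I(x(T_k))$. Lemma 7 supplies all required signs, except that of $\ell^k_{j_{k-1}}$ just after an exit $T_k$.

For this remaining sign, let $\tau_{k-1},\tau_k$ be the adjacent step lengths and let $j=j_{k-1}$. The discrete multiplier with index $j$ vanishes at $\hat T_k$. By (9), (15) and (12),

$$
|w_j^k(y_k)|\le C|\theta_j^{k-1}(y_k)|\le C\tau_{k-1}^2/s^2\le CN_{k-1}^{-1/2}\,c_1\tau_k .
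$$

The last inequality uses $\tau_{k-1}\le C/N_{k-1}$, $\tau_k\ge cN_{k-1}^{-3/2}$ and Lemma 1. For large $N_*$, Lemma 6(a) gives the missing sign.

Hence (5) holds. Lemma 7 also shows that the supports equal $A_k$ and that $\mathcal I(y_{k+1})=\mathcal I(x(T_{k+1}))$. Condition (6) holds because the steps change only where the support changes.

In (8), the first factor vanishes inside a chain and at an exit. At a hit, the factor with index $j_k$ in the product vanishes. Together with Step 1, this proves (i), except for the bound $h\le\bar h$, which we arrange at the end.

*Step 3: the structure of an arbitrary solution.* Let Assumption 3 hold, and take any FESD solution with sufficiently small $h$. This step does not use (6).

We show by induction that there is a grid point $(\hat T_k,y_k)$ with

$$
\mathcal I(y_k)=\mathcal I(x(T_k)),\qquad |d_k|+E_k\le Ch,
$$

at which an element with support $A_k$ begins. For $k=0$ this follows from Lemma 5 and Assumption 2(c).

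Take the maximal run of elements with support $A_k$ beginning at $\hat T_k$. By Lemma 4, it is a $k$-chain as long as it does not pass $T_{k+1}+2\delta$. For $k<K$, feasibility requires $\hat\chi\ge0$ at its grid times. By Lemma 7(b) and $h<\delta$, the run therefore ends at a time $\hat T_{k+1}<T_{k+1}+\delta<T$.

By Lemmas 7(a) and 6(b), the grid points of the run after $\hat T_k$ satisfy $\mathcal I(x_n)=A_k$, with one possible exception. At a hit, the index $j_k$ may be active at a time $t_n\ge T_{k+1}-\delta$. By the monotonicity in Lemma 7(b), this can happen only at the last point of the run.

Apply Lemma 5 with $S=A_k$ at $x(T_{k+1})$ and on a finite cover of $x([T_k,T_{k+1}-\delta])$. It shows that an element beginning at a grid point of the run with $\mathcal I(x_n)=A_k$ again has support $A_k$. The only alternative occurs at an exit for $t_n\ge T_{k+1}-\delta$, where the support may be $A_{k+1}$. In particular, the run with $k=K$ reaches $T$. For $k<K$ there are two cases.

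**Case I: $T_{k+1}$ is a hit.** The run can end only with $\mathcal I(y_{k+1})=A_k\cup\{j_k\}$. Thus $\hat\chi(\hat T_{k+1})=0$, and (18) holds. Lemma 5 with $S=\mathcal I(x(T_{k+1}))$ shows that the next support is $A_{k+1}$.

**Case II: $T_{k+1}$ is an exit.** Here $\mathcal I(y_{k+1})=A_k$, $|d_{k+1}|\le\delta$, and the next support is $A_{k+1}$. From $\hat\chi(\hat T_{k+1})\ge0$ and (15) we obtain

$$
d_{k+1}\le C(E_k+\varepsilon_1).
$$

Lemma 6(b), applied to the next element, gives $w_{j_k}^{k+1}(y_{k+1})\ge-Ch/s^2$. The function $w_{j_k}^{k+1}(x^k(t))$ vanishes at $T_{k+1}$ and has positive derivative for $|t-T_{k+1}|\le2\delta$. Hence

$$
-d_{k+1}\le C(E_k+\varepsilon+h/s^2).
$$

Inserting both bounds in (19) yields

$$
|d_{k+1}|^2+E_{k+1}\le C(E_k+\varepsilon+h^2/s^4). \tag{21}
$$

This completes the induction. Estimates (18) and (21), with the last paragraph of Step 1, prove (ii).

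*Step 4: full accuracy and uniqueness.* Assume the hypothesis of (iii). In Case II, the product in (8) is positive at $\hat T_{k+1}$. By Lemma 6(b), the next element has $\Lambda_{n,j_k}>0$. Condition (8) therefore forces $\hat\chi(\hat T_{k+1})=0$. So $\hat\chi$ vanishes at every switch, and Step 1 gives (16).

At a grid point inside a run, $\mathcal I(x_n)=S_{n-1}=S_n=A_k$. Every factor of the product in (6) is then positive, so all steps in the run are equal.

Consequently, $\hat T_{k+1}$ is a zero of the function $H_k$ of Step 2. For small $\bar h$, the numbers $N_k\ge(T_{k+1}-T_k)/(2\bar h)$ are large enough for this zero to be unique. By induction and Lemma 4, the allocation determines all steps, states and multipliers. This proves (iii).

Finally, decrease $\bar h$ so that $\kappa\bar h\le1/2$. Then increase $N_*$ so that the solutions of Step 2 have $h\le\bar h$. ∎

**Remark 9.** With the fixed allocation $N_k=N_*$, part (i) gives $\mathrm{Err}\le C4^{-s}$ with $O(s)$ unknowns. Between grid points, integration of (11) adds at most $Ch(\kappa h)^s$, so the convergence is also exponential in the maximum norm on $[0,T]$.

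The formulation in [10] allows elements of length zero. Deleting them preserves (5), and Step 3 does not use (6). Thus (17), and (16) in the absence of exits, also hold for such solutions.

At fixed order, the bound for all solutions needs neither analyticity nor collocation.

**Corollary 10.** *Let Assumptions 2 and 3 hold with $C^2$ data in place of analytic data, and let $x(\cdot)$ have no exit. Use a fixed RK tableau with $b_m\ge0$ and $\sum_mb_m=1$. Suppose that sufficiently short FESD elements with support $A_k$ that start near $\mathcal K_k$ satisfy*

$$
\|x_{n+1}-\phi^k_{h_n}(x_n)\|=O(h_n^{p+1})
$$

*uniformly, where $p\ge1$. Then every FESD solution with sufficiently small $h$ has an allocation and satisfies $\mathrm{Err}=O(h^p)$, uniformly over all solutions.*

*Proof.* For a fixed tableau, linear growth gives $X_{n,m}-x_n=O(h_n)$ on bounded sets of starting points. Together with $b_m\ge0$, this is all that the proof of Lemma 5 needs.

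Gronwall's inequality gives the first line of (15) with right-hand side $O(h^p)$. Moreover,

$$
\ell_i^k(x_{n+1})-\ell_i^k(x_n)=h_n\big(w_i^k(x_n)+O(h_n)\big).
$$

This yields the assertions about $\ell_i^k$ in Lemma 7(a) and (b) at grid times. In the absence of exits, Steps 1 and 3 use nothing else. ∎

### 4.5 Illustrating the sharpness of the results

**Example 1 (Early exits).** We take the tutorial example for leaving a sliding mode from [10]:

$$
\dot p\in q-\operatorname{sign}(p),\qquad \dot q=1,\qquad (p,q)(0)=0,\qquad T=2.
$$

Here $g=(-p,p)$, $f_1=(q-1,1)$ and $f_2=(q+1,1)$. The Filippov solution is unique, by monotonicity of the sign function. It slides with $\theta_2=(1-t)/2$ until $t=1$, and then follows $p=(t-1)^2/2$. Assumptions 2 and 3 hold.

Let $s\ge2$. Use $M$ equal sliding elements on $[0,1-\epsilon]$ and $M$ equal elements with support $\{1\}$ on $[1-\epsilon,2]$. Collocation is exact in both modes, so on the second interval

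$$
\hat p(t)=\tfrac12\big((t-1)^2-\epsilon^2\big).
$$

If $0\le\epsilon\le c_1/(2M)$, the first stage after the switch lies at or after $1+\epsilon$. All conditions (5)–(6) then hold.

Thus a problem with a unique Filippov solution has a continuum of FESD solutions with the same allocation. For the largest $\epsilon$, the terminal error is

$$
\frac{c_1^2}{8M^2}\ge c\,\frac{h^2}{s^4}.
$$

The additional term in (17) is therefore sharp in both $h$ and $s$. Condition (8) selects $\epsilon=0$.

**Example 2 (The exponential rate).** Take a single mode with $\dot p=1$ and $\dot q=1/(1+p)$ near $0\le p\le1$, starting at zero, with $T=1$. FESD reduces to composite Radau quadrature on a uniform grid.

Let $\pi(\sigma)=\prod_{m<s}(\sigma-c_m)$. By the Hermite remainder formula, the errors of all elements have the same sign, and their sum has modulus at least

$$
4^{-s}h^{2s-1}\int_0^1(1-\sigma)\pi(\sigma)^2\,d\sigma\ \ge\ \frac{64^{-s}}{2s+1}\,h^{2s-1}.
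$$

Here we used $1-\sigma\ge(1-\sigma)^2$ and the minimal $L^2$ norm of a monic polynomial of degree $s$, which the Legendre polynomial attains. Hence (16) is optimal up to the values of $C$ and $\kappa$.

**Example 3 (Two new indices).** The statement of [10, Theorem 16] does not exclude simultaneous activations, but its proof identifies the exact and discrete active sets at each switch. This identification can fail. Let

$$
g=(0,\,-p-q,\,-p+q),\qquad f_1=(1,e^p-1),\qquad f_2=(1,1),\qquad f_3=(1,-1),
$$

with $f_1$ modified for $p>2$ to have linear growth. Take $(p,q)(0)=(-1,e^{-1})$ and $T=2$.

The exact solution follows $q=e^p-1-p$ and reaches the origin at $t=1$. There the indices 2 and 3 become active transversally. The solution can continue along $q=0$, with strictly complementary multiplier $(0,\frac12,\frac12)$.

The Radau rule strictly overestimates integrals of $e^p$. So every FESD solution reaches the boundary of $R_1$ before $t=1$ with $q>0$, where only the indices 1 and 2 are active. Both $f_1$ and $f_2$ increase $p+q$, so all later elements have support $\{2\}$. The terminal value of $q$ exceeds one. The sliding branch is therefore not a limit of FESD solutions.

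### 4.6 Convergence of discrete-time sensitivities

**Theorem 11.** *In the setting of Theorem 8(i), suppose that $|\mathcal I(x(0))|=1$. After increasing $N_*$ if necessary, there is $r_0>0$, independent of $s$ and of the allocation, with the following property.*

*For real $x_0$ within $r_0$ of $x(0)$, system (2) has a solution $x(\cdot\,;x_0)$ with active sets $A_0,\dots,A_K$, and the construction in Theorem 8 gives a FESD solution with terminal value $x_N(x_0)$. Both terminal values are analytic in $x_0$. At $x_0=x(0)$, for every multi-index $\nu$,*

$$
\big\|\partial^\nu_{x_0}x_N-\partial^\nu_{x_0}x(T;\cdot)\big\|\le C\,\nu!\,r_0^{-|\nu|}\,(\kappa h)^{2s-1}.
$$

*Proof.* Let $x_0$ range over a small complex polydisc of radius $r_0$ about $x(0)$. The event functions have simple zeros. The implicit function theorem therefore defines holomorphic switching times $T_k(x_0)$ and arcs $x^k(t;x_0)$. For real $x_0$, the strict inequalities in Assumption 2 persist, so these arcs form a solution of (2).

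Step 2 of the preceding proof applies throughout a sufficiently small polydisc, whose radius does not depend on $s$ or on the allocation. The zeros of $H_k$ are simple, so the discrete switching times and $x_N$ are holomorphic in $x_0$. For real $x_0$ we have $\mathcal I(x_0)=A_0$, and the verification of feasibility is unchanged.

Step 1 was proved for complex chains. We apply it with the arcs $x^k(\cdot\,;x_0)$ as reference. Estimate (14) persists with $T_{k+1}(x_0)$ in place of $T_{k+1}$, and the arcs remain tangent at exits by (9). All steps have modulus at most $4h$, where $h$ is the largest step for $x_0=x(0)$. Hence

$$
\|x_N(x_0)-x(T;x_0)\|\le C(4h/h_*)^{2s-1}=C(\kappa h)^{2s-1}
$$

on the polydisc. Cauchy's estimates give the assertion. ∎

### 4.7 Limit points without regularity assumptions

The last result uses only the standing hypotheses of Section 2.1. Its first half is the classical closure argument for differential inclusions [2, 4]. Its second half shows that cross complementarity does not make the sign condition dispensable.

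**Theorem 12.** *Fix an RK tableau with $\sum_mb_m=1$.*

*(i) Suppose that all $b_m\ge0$. Every sequence of FESD solutions with a common initial value and $h\to0$ has a subsequence whose piecewise linear interpolants converge uniformly. Every such limit is a Filippov solution.*

*(ii) Suppose that some $b_m<0$. There is a piecewise constant system in $\mathbb R^3$ with a limit of FESD solutions that is not a Filippov solution.*

*Proof.* (i) For small $h$, the RK equations and linear growth bound all stage velocities by $2L(1+\|x_n\|)$. By Gronwall's inequality, the interpolants $\bar x_h$ are uniformly bounded and uniformly Lipschitz. The Arzelà–Ascoli theorem gives a convergent subsequence.

Since $b_m\ge0$, the derivative $\dot{\bar x}_h(t)$ is a convex combination of vectors from sets $\mathcal F(y)$ with $y-\bar x_h(t)=O(h)$. The map $\mathcal F$ is upper semicontinuous and has compact convex values.

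Let $x$ be a uniform limit that is differentiable at $t$, and let $\epsilon>0$. On a fixed neighborhood of $t$, and for small $h$, the derivatives $\dot{\bar x}_h$ lie in the closed $\epsilon$-neighborhood of $\mathcal F(x(t))$. This set is convex, so it also contains the difference quotients of $\bar x_h$, and hence those of $x$. Letting the increment and then $\epsilon$ tend to zero gives $\dot x(t)\in\mathcal F(x(t))$.

(ii) Use coordinates $(p,q,\zeta)$ and indices $(i,j)\in\{\pm1\}^2$. Put

$$
g_{(i,j)}=-ip-jq,\qquad f_{(i,j)}=(-i,-j,ij),\qquad x_0=0.
$$

On the $\zeta$-axis we have $\lambda=0$, so cross complementarity holds automatically. Equal weights on $(1,1)$ and $(-1,-1)$ give the velocity $(0,0,1)$. Equal weights on the other two indices give $(0,0,-1)$.

Use equal steps, with the second velocity at stages where $b_m<0$ and the first at all other stages. This is a FESD solution with $\zeta_n=t_n\sum_m|b_m|$. Its speed exceeds one, whereas every Filippov solution satisfies $|\dot\zeta|\le1$. ∎

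## 5 Summary

Along regular solutions of piecewise analytic systems, FESD with Radau IIA methods is solvable and converges exponentially in the number of stages on a fixed number of elements. If the active set is predicted uniquely and there are no tangential exits, the estimate holds for every discrete solution with small steps, and each allocation determines at most one such solution. For $s\ge2$, tangential exits add the sharp worst-case term $h^2/s^4$, which condition (8) removes. Nonnegative weights are necessary and sufficient for limit points always to be Filippov solutions.

The error estimates do not cover simultaneous activations, degenerate contacts or infinitely many switches. In view of Example 3, an extension to simultaneous activations will need an additional hypothesis on the outgoing branch.

## Appendix A. Auxiliary result needed for Theorem 8

*Proof of Lemma 1.* We work on $[-1,1]$, with nodes $\xi_m=2c_m-1$ and weights $2b_m$. In this appendix, $\|\cdot\|$ is the $L^2(-1,1)$ norm, $P_l$ is the Legendre polynomial of degree $l$, and $\omega(\xi)=\sqrt{1-\xi^2}$. It suffices to treat real scalar functions.

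*The nodes.* The points $\xi_1,\dots,\xi_s$ are the zeros of $P_s-P_{s-1}$. Since $P_{s-1}$ alternates in sign at the zeros of $P_s$, one node lies between any two consecutive zeros of $P_s$. The remaining node is $1$.

By Bruns' inequalities [13, Theorem 6.21.2], the zeros $\cos\vartheta_l$ of $P_s$ satisfy

$$
\frac{(l-\frac12)\pi}{s+\frac12}<\vartheta_l<\frac{l\pi}{s+\frac12}.
$$

This gives the bounds of order $s^{-2}$ in the lemma. It also shows that consecutive points among $\xi_0,\dots,\xi_s$ have angular distance at most $3\pi/s$. Therefore

$$
\xi_{m+1}-\xi_m\le C\big(\omega(\xi)/s+s^{-2}\big)\qquad\text{for }\xi\in[\xi_m,\xi_{m+1}].
$$

For $s\ge2$, exactness of the quadrature gives $\frac16=\sum b_mc_m(1-c_m)\ge c_1\sum b_m(1-c_m)=c_1/2$. Thus $c_1\le1/3$.

*The quadrature error.* The Markov–Stieltjes inequalities state that

$$
\xi_m+1\le\sum_{l\le m}2b_l\le\xi_{m+1}+1,\qquad 1\le m<s.
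$$

See [13, Sect. 3.41]; the proof by one-sided Hermite interpolation uses exactness only up to degree $2s-2$. Hence the kernel $\mathcal N(\xi)=1+\xi-\sum_{m\ge1,\ \xi_m\le\xi}2b_m$ satisfies

$$
|\mathcal N|\le C(\omega/s+s^{-2}). \tag{22}
$$

For an absolutely continuous function $H$, integration by parts gives

$$
\int H-\sum_m2b_mH(\xi_m)=-\int\mathcal NH'. \tag{23}
$$

*The projection.* Since $Q$ fixes $\mathcal P$, we may assume $\varphi\perp\mathcal P$. Put $V(\xi)=\int_{-1}^\xi\varphi$, so that $V(\pm1)=0$. We use the Legendre identities

$$
\int_{-1}^\xi P_l=-\frac{\omega^2P_l'}{l(l+1)}\quad(l\ge1),\qquad \int\omega^2P_l'P_j'=l(l+1)\int P_lP_j,
$$

$$
\int\omega^4P_l''P_j''=(l-1)l(l+1)(l+2)\int P_lP_j .
$$

They give $\|V/\omega\|\le\|\varphi\|/s$. For $p\in\mathcal P$, they give $\|\omega p'\|\le s\|p\|$ and $\|\omega^2p''\|\le s^2\|p\|$. The $L^2$ Markov inequality [8] states that $\|p'\|\le Cs^2\|p\|$. Consequently, $\|\omega p''\|\le Cs^3\|p\|$.

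The primitive $W(\xi)=\int_{-1}^\xi Q\varphi$ agrees with $V$ at $\xi_0,\dots,\xi_s$. The polynomial $Wp'$ has degree at most $2s-2$, and $\int Vp'=-\int\varphi p=0$. By (23),

$$
\int(Q\varphi)p=-\int Wp'=-\sum_m2b_m(Vp')(\xi_m)=-\int\mathcal N\,(\varphi p'+Vp'').
$$

By (22), the modulus of the last integral is at most

$$
C\|\varphi\|\Big(\frac{\|\omega p'\|}{s}+\frac{\|p'\|}{s^2}\Big)+C\Big\|\frac V\omega\Big\|\Big(\frac{\|\omega^2p''\|}{s}+\frac{\|\omega p''\|}{s^2}\Big)\le C\|\varphi\|\,\|p\|.
$$

Taking $p=Q\varphi$ completes the proof. ∎
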